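# Worst-Case Throughput of Clique Approximations and Other One-Hop Back-Off Rules in CSMA Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ideal CSMA model, the size $n$ clique approximation computes back-off rates from one-hop information and meets every achievable target vector if the conflict graph is chordal. We determine how far this extends when a link only has to receive a fixed fraction of its target, uniformly over all achievable targets.

The approximation guarantees a positive fraction exactly on a class of graphs, called admissible, which we describe by five families of forbidden induced subgraphs. On admissible graphs with $r$ rings (classes of parallel holes), its worst-case fraction is exactly $2^{-r}$.

We then consider all deterministic one-hop rules that are exact on chordal graphs. Each of them has guarantee zero on some induced subgraph of any inadmissible graph. On admissible graphs with at most $r$ rings, the best guarantee of such a rule is $\Theta(2^{-r/2})$, and an explicit correction of the clique approximation attains this order.

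## I. Introduction

The throughputs of the links in a carrier sense multiple access (CSMA) network are controlled by their back-off rates. The ideal CSMA model has a product form stationary distribution [5], and every achievable throughput vector is produced by exactly one vector of back-off rates [6], [7]. One would like each link to find its rate from local information.

This is possible when the conflict graph is a tree [4] and, more generally, when it is chordal [2]. For general graphs, Van Houdt [1] introduced the size $k_{max}$ clique approximation. It is a closed formula that uses one-hop information, and for $k_{max}=n$ it is exact on chordal graphs. Swamy et al. [3] obtained the case $k_{max}=n$ independently. No one-hop formula is exact on a cycle of length four [2], and both [1] and [3] assess the clique approximation on non-chordal graphs numerically.

In this paper we ask what fraction of its target a link is sure to receive on a non-chordal graph, and whether another one-hop formula could do better. We obtain the following results.

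First, we define the admissible graphs and characterize them by forbidden induced subgraphs (Section IV).

Second, we prove that the size $k_{max}$ clique approximation guarantees a positive fraction if and only if the graph is admissible and has no clique with more than $k_{max}$ nodes (Section V). The fraction is then at least $2^{-r}$, where $r$ is the number of rings, and this is sharp for $k_{max}\ge3$. In all other cases there are targets of load at most $\rho$ for which some link receives a fraction $O(1-\rho)$.

Third, we show that the class cannot be enlarged without giving up accuracy on chordal graphs (Section VI-A). Suppose a deterministic one-hop rule has relative error at most $\delta$ on chordal graphs. Then every inadmissible graph has an induced subgraph on which the rule guarantees only $O(\delta^{2/5})$. Here and in the previous result, the constant depends on the graph.

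Finally, we show that the fraction $2^{-r}$ can be improved to its square root, up to a constant factor, and no further by deterministic one-hop rules that are exact on chordal graphs (Section VI-B).

Sections II and III contain the model and some preliminaries. Section VII gives two examples and Section VIII concludes.

We close with the earlier ideas closest to ours. The transfer matrix calculation in Lemma 2 is the single-loop analysis of Weiss [8]. The step from one cycle to two also decides the convexity of the Bethe free energy [9], and marginals that cannot be learned with the Bethe approximation are studied in [10]. A factor two per even cycle is familiar from the Bethe permanent; see [11], [12] for recent sharp bounds and corrections, which concern the normalizing constant. Graphs without odd holes and caps are the Meyniel graphs. Lemma 3 is an attachment argument of the kind used for these and related classes in [13]–[15].

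## II. System model

The conflict graph $G=(V,E)$ has one node for each of the $n$ links. A *state* is an independent set $I$, whose nodes are called active. A set of nodes is *idle* if none of them is active. Given back-off rates $\nu_i>0$, the stationary distribution is
$$\pi(I)\propto\prod_{i\in I}\nu_i,$$
and the throughput of link $i$ is $p_i=\sum_{I\ni i}\pi(I)$.

The set $\Gamma(G)$ of achievable targets is the interior of the convex hull of the indicator vectors of the states. The map $\nu\mapsto p$ is a bijection onto $\Gamma(G)$ [6], [7]. The targets in $\rho\Gamma(G)$ are said to have load at most $\rho$. If the coordinates of a vector are positive and it is obtained by time-sharing states for a total time less than $\rho$, then it lies in $\rho\Gamma(G)$.

Let $G_i$ be the subgraph induced by $i$ and its neighbors. A *one-hop rule* is any function that determines $\nu_i$ from $i$, the labeled graph $G_i$ and the targets of the nodes of $G_i$. It is deterministic, but it may use node identities and unlimited computation. The *guarantee* of a rule on $G$ is
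$$\inf_{\phi\in\Gamma(G)}\ \min_{i\in V}\ \frac{p_i}{\phi_i},$$
where $p$ is the throughput vector that the rule produces for the target $\phi$. The guarantee is at most one, since $\phi_i$ can be arbitrarily close to one.

A rule has *relative error at most* $\delta$ on $G$ if $|p_i-\phi_i|\le\delta\phi_i$ for all $i$ and all $\phi\in\Gamma(G)$. It is *chordal-exact* if it has relative error zero on every chordal graph.

We write $f\asymp g$ if $f/g$ lies between two positive constants. These constants, and those in $O(\cdot)$, depend only on the graph.

## III. The clique approximation

For a clique $K$, possibly empty, put $\phi(K)=\sum_{i\in K}\phi_i$ and $s_K=1-\phi(K)$. The size $k_{max}$ clique approximation of [1] is
$$\hat\nu_i=\phi_i\prod_{K\ni i}s_K^{-c_K},\qquad c_K=\sum_{K'\supseteq K,\ |K'|\le k_{max}}(-1)^{|K'\setminus K|},\tag{1}$$
where $K$ and $K'$ range over cliques. It is a one-hop rule.

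If the target of a node $j$ tends to zero, then so does its rate. The other rates tend to those of $G-j$, because within each $K'\ni j$ the factors of $K$ and $K\cup\{j\}$ cancel. Hence the guarantee of (1) on $G$ is at most its guarantee on any induced subgraph.

Unless stated otherwise we take $k_{max}=n$. By Möbius inversion, the counting numbers are then the unique solution of the equations $\sum_{K'\supseteq K}c_{K'}=1$, one for each clique $K$.

Let $b_K(I)$ equal $\phi_i$ if $I\cap K=\{i\}$, and $s_K$ if $K$ is idle. Define the *weight* of a state by
$$w_G(I)=\prod_K b_K(I)^{c_K}=\prod_{i\in I}\phi_i\prod_{K\cap I=\emptyset}s_K^{c_K}.\tag{2}$$
This is proportional to $\prod_{i\in I}\hat\nu_i$. The *marginal* of $w_G$ on a set of nodes is obtained by summing over the other nodes, without normalizing.

We say that $G$ is *glued* from induced subgraphs $G'$ and $G''$ along a clique $S$ if $G=G'\cup G''$ and the two parts have exactly the nodes of $S$ in common. The clique may be empty.

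**Lemma 1.** *If $G$ is glued from $G'$ and $G''$ along $S$, then*
$$w_G=w_{G'}\,w_{G''}/b_S.\tag{3}$$
*If $G$ is chordal, then $w_G$ is a probability distribution with marginal $b_K$ on every clique $K$.*

*Proof.* Every clique lies in $G'$ or $G''$, and it lies in both exactly when it is a subset of $S$. So $c_K=c'_K+c''_K-1_{\{K=S\}}$, which gives (3).

The second claim is the exactness result of [1], [3]. It holds for a complete graph, where $w_G=b_V$. It follows in general from (3) by induction, as every other chordal graph has a clique separator [16]. ∎

By (3), gluing a chordal graph onto $G'$ does not change the marginal on $G'$.

**Lemma 2.** *Let $A$ consist of disjoint nonempty cliques $B_1,\dots,B_m$, with $m\ge4$ even, and a further, possibly empty, clique $U$. Let each $B_j$ be completely joined to $B_{j-1}$, $B_{j+1}$ and $U$ (indices modulo $m$), with no other edges. Put*
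$$\tau=\prod_{j=1}^m\frac{\phi(B_j)}{s_{U\cup B_j}}.\tag{4}$$
*Then $0<\tau<1$, and the marginal of $w_A$ on $U\cup B_j$ gives weight*

- *$\phi_u$ to $u\in U$ being active,*
- *$\phi_i\,\big(1+\tau s_{U\cup B_j}/\phi(B_j)\big)$ to $i\in B_j$ being active,*
- *$s_{U\cup B_j}+\tau\phi(B_j)$ to $U\cup B_j$ being idle.*

*In particular, this marginal is at least $b_{U\cup B_j}$, and the states with $U$ idle have total weight $(1+\tau)s_U$.*

*Proof.* We have $\tau<1$ because $\phi(B_{j+1})<s_{U\cup B_j}$.

The equations for the counting numbers are solved by taking $1$ on $U$ and on each $U\cup B_j\cup B_{j+1}$, $-1$ on each $U\cup B_j$, and $0$ elsewhere. Thus $w_A(\{u\})=\phi_u$. If $U$ is idle and $\xi_j=|I\cap B_j|$, then
$$w_A(I)=s_U\prod_j P_j(\xi_j,\xi_{j+1})\ \prod_j\prod_{i\in I\cap B_j}\frac{\phi_i}{\phi(B_j)}.\tag{5}$$
Here $P_j$ is the stochastic matrix on $\{0,1\}$ with $P_j(1,0)=1$ and $P_j(0,1)=\phi(B_{j+1})/s_{U\cup B_j}$.

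Let $\psi_j=\phi(B_j)/s_U$. The matrix $P_j$ maps the distribution $(1-\psi_j,\psi_j)$ to $(1-\psi_{j+1},\psi_{j+1})$. The cyclic product $P_jP_{j+1}\cdots P_{j-1}$ is therefore stochastic, fixes $(1-\psi_j,\psi_j)$ and has determinant $\tau$. Its diagonal entries are $1-\psi_j+\tau\psi_j$ and $\psi_j+\tau(1-\psi_j)$. Summing (5) gives the result. ∎

## IV. Admissible conflict graphs

A *hole* is an induced cycle of length at least four. A *cap* is a hole together with a node adjacent to exactly two of its nodes, which are consecutive. For a hole $C=c_1\cdots c_m$ we use the following terms.

- The *bag* $B_j$ consists of $c_j$ and the nodes outside $C$ whose neighbors on $C$ are exactly $c_{j-1},c_j,c_{j+1}$. The union of the bags is $B$.
- A *hub* is a node adjacent to all of $C$. The set of hubs is $U$.
- The *territory* $T$ is the component of $G-U$ that contains $C$.
- A hole is *parallel* to $C$ if it can be written as $c'_1\cdots c'_m$ with $c'_j\in B_j$. This relation is symmetric.

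Note that $G_i$ is chordal if and only if $i$ is not a hub of any hole.

**Definition.** A graph is *admissible* if it has no odd hole, has no induced cap, and of any two non-parallel holes at least one is disjoint from the territory of the other.

Chordal graphs and even cycles are admissible. So is any number of disjoint even cycles with one common hub.

A *lollipop* is an even hole with a path of length at least zero attached at one node. Its *tip* is the far end of the path. The following graphs are called *obstructions*:

1. an odd hole;
2. a cap;
3. a bipartite graph with more edges than nodes;
4. two nonadjacent nodes, both completely joined to a graph $H$ that is a path or a cycle on four nodes;
5. two disjoint lollipops, with the tip of each joined to all nodes of the other.

**Theorem 1.** *A graph is admissible if and only if it has no obstruction as an induced subgraph.*

*Proof.* See Appendix B. ∎

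The proof rests on the following description of the neighborhood of a hole.

**Lemma 3.** *Let $C$ be a hole in a graph $G$ without induced obstructions.*

*(a) The bags and hubs of $C$ induce a graph of the form in Lemma 2. Choosing one node from each bag gives exactly the holes parallel to $C$, and all of these have the same bags and hubs.*

*(b) For each component $D$ of $G-(B\cup U)$, the set $N(D)$ of its outside neighbors lies in $U\cup B_j$ for some $j$.*

*Proof.* See Appendix A. ∎

In an admissible graph, being parallel is thus an equivalence relation. We call its classes *rings*. Each ring has well-defined bags, hubs and territory, and a number $\tau$ given by (4). The next lemma allows us to remove the rings one at a time.

**Lemma 4.** *In an admissible graph $G$, consider a ring whose territory $T$ has the smallest size.*

*(a) The bags and hubs of all other rings are disjoint from $T$.*

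*(b) $G[T\cup U]$ is obtained from $G[B\cup U]$ by gluing on chordal graphs, each along a subset of some $U\cup B_j$.*

*(c) $U$ contains no edge of a hole of $G-T$.*

*Proof.* Let $C$ be a hole of this ring, and let $C'$ be a hole of another ring, with hubs $U'$ and territory $T'$.

Suppose $C'$ meets $T$. Then $C$ is disjoint from $T'$ by admissibility. If $T'$ contained a node of $U$, then $C$ would lie in $T'\cup U'$, and hence in the clique $U'$, which is impossible. So $T'$ is a connected subset of $G-U$ that meets $T$. It follows that $T'\subseteq T\setminus C$, contradicting minimality.

Thus no hole of another ring meets $T$, and neither do its bags. A hub of $C'$ in $T$ would force $C'\subseteq U$, which is also impossible. This proves (a).

For (b), let $D\subseteq T$ be a component of $G-(B\cup U)$. By Lemma 3, $N(D)$ is a clique inside some $U\cup B_j$. A hole of $G[D\cup N(D)]$ would meet $D$, so it would belong to another ring and meet $T$. Hence this graph is chordal.

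For (c), such a hole would form a cap with any node of $C$. ∎

## V. The guarantee of the clique approximation

### A. Admissible graphs

We analyze (1) together with the following variant. If $G_i$ is admissible, the *corrected rule* sets
$$\nu_i=\hat\nu_i\prod_{\text{rings of }G_i}\sqrt{1+\tau},\tag{6}$$
and otherwise it sets $\nu_i=\hat\nu_i$. This is a chordal-exact one-hop rule. If $G$ is admissible, then by Lemma 3 the rings of $G_i$ are the rings of $G$ that have $i$ as a hub, and they have the same bags and hubs in both graphs.

Call a clique *thin* if it contains no edge of a hole.

**Proposition 1.** *Let $G$ be admissible with $r$ rings. Under either rule, the marginal of $\pi$ on every thin clique $K$ is at least $b_K/x_r$, where*
$$x_r=2^r\ \text{ for (1)},\qquad x_r=(1+\sqrt2)\,2^{r/2}-\sqrt2\ \text{ for (6)}.$$
*In particular, $p_i\ge\phi_i/x_r$ for all $i$.*

*Proof.* For $r=0$ the graph is chordal and Lemma 1 applies. Let $r\ge1$, take the ring of Lemma 4, and put $G'=G[T\cup U]$ and $G''=G-T$. Then $G$ is glued from these two graphs along $U$.

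We first show that the marginal of $w_{G'}$ on a thin clique $K$ of $G'$ is at least $b_K$. By Lemma 4(b), the marginal of $w_{G'}$ on $A=G[B\cup U]$ is $w_A$. If $K$ lies in $A$, then it lies in some $U\cup B_j$ and Lemma 2 applies. Otherwise $K$ lies in one of the chordal graphs $H$, glued along a clique $S\subseteq U\cup B_j$. The marginal of $w_A$ on $S$ is at least $b_S$. By (3), the marginal of $w_{G'}$ on $H$ is then at least $w_H$, whose marginal on $K$ is $b_K$.

Let $\pi''$ be the stationary distribution of the same rule on $G''$. Put $y=1$ for (1) and $y=\sqrt{1+\tau}$ for (6). By Lemma 4(a), $G''$ has exactly the other $r-1$ rings, with unchanged bags and hubs. Equation (3) and Lemma 2 therefore give
$$\pi(I)=\frac{\pi''(I\setminus T)\ y^{|I\cap U|}\ w_{G'}(I\cap(T\cup U))}{Z\ b_U(I)},\qquad Z=y(1-\pi_0)+(1+\tau)\pi_0,$$
where $\pi_0$ is the probability under $\pi''$ that $U$ is idle. Note that $y\le Z\le1+\tau$.

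Write $x=x_{r-1}$. By Lemma 4(c) and induction, the marginal of $\pi''$ on $U$ is at least $b_U/x$.

The marginal of $\pi$ on $G''$ is at least $\pi''\,y/(1+\tau)$. Its marginal on $G'$ is $w_{G'}$ times a factor that depends only on $I\cap U$. If a hub is active, this factor is at least $y/(x(1+\tau))$. If $U$ is idle, its reciprocal is
$$\frac{s_UZ}{\pi_0}=\frac{s_U\,y}{\pi_0}+s_U(1+\tau-y)\le xy+1+\tau-y.$$

Every thin clique of $G$ is a thin clique of $G'$ or of $G''$. The claim therefore holds with any constant that is at least
$$\max\{\,x(1+\tau)/y,\ \ (x-1)y+1+\tau\,\}.$$
Since $x\ge1$ and $\tau<1$, this maximum is at most $2x$ for (1) and at most $\sqrt2(x-1)+2$ for (6). Solving these two recursions with $x_0=1$ gives the stated values. ∎

### B. Obstructions

When a graph contains an obstruction $F$, we may assume that $F$ is minimal. In particular, the hole of a cap is even, and in type 3 no proper induced subgraph has more edges than nodes.

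All five types are handled by targets of the same form. Color $F$ properly with $q+1$ colors, where $q\in\{1,2\}$. Call one color class *light* and the others *heavy*. For $0<\epsilon\le1/8$ set
$$\phi_i=\epsilon\ \text{ for light nodes},\qquad \phi_i=(1-2\epsilon)/q\ \text{ for heavy nodes}.\tag{7}$$
Time-sharing the color classes achieves this target in total time $1-\epsilon$.

A *heavy clique* is a clique of $q$ heavy nodes. Let $\Lambda$ be the bipartite graph on the light nodes and the heavy cliques in which $u$ is adjacent to $K$ when $K\cup\{u\}$ is a clique. For a state $I$, consider the subgraph of $\Lambda$ induced by the active light nodes and the idle heavy cliques. Let $\chi(I)$ be its number of nodes minus its number of edges.

**Lemma 5.** *For the targets (7), we have $w_F(I)\asymp\epsilon^{\chi(I)}$. Moreover, each minimal obstruction can be colored so that (1) gives $p_v=O(\epsilon\phi_v)$ for some node $v$.*

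*Proof.* In (2), each active light node contributes $\epsilon$. A clique $K\cup\{u\}$, with $K$ a heavy clique and $u$ light, has $s_{K\cup\{u\}}=\epsilon$ and counting number $1$. A heavy clique has $s_K=2\epsilon$ and $c_K=1-\deg_\Lambda K$. All other factors are $\asymp1$.

An idle heavy clique, together with its idle extensions, thus contributes to the exponent of $\epsilon$ one minus its number of active neighbors in $\Lambda$. This proves the first claim.

We now treat the five types. In each case a heavy color class is a state with $\chi=0$.

1. Let one node $v$ of the odd hole be light, and color the others alternately. Then $\Lambda$ has no edges. If $v$ is active, both ends of the heavy path are inactive. This path has an even number of nodes, so one of its edges is idle. Hence $\chi\ge2$ and $p_v=O(\epsilon^2)$.

2. Color the hole of the cap alternately and let the extra node $v$ be light. Then $\Lambda$ has one edge. A state leaves an even number of edges of the hole idle, and at least one if $v$ is active. In that case $\chi\ge1+2-1=2$, so $p_v=O(\epsilon^2)$.

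3. Take $q=1$, so that $\Lambda=F$. The light class is a state with $\chi\le-1$. By minimality, every state containing a heavy node $v$ has $\chi\ge0$. Hence $p_v=O(\epsilon)$.

4. Let the two nodes outside $H$ be light. Together they form a state with $\chi=2-|E(H)|$. A state containing a node $v$ of $H$ contains no light node, so it has $\chi\ge0$. Hence $p_v=O(\epsilon)$ if $H$ is a path, and $p_v=O(\epsilon^2)$ if $H$ is a cycle.

5. In each lollipop, let the side of the bipartition that contains the tip be a heavy class, and let all other nodes be light. Then $\Lambda$ is a copy of the two lollipops with their tips identified. It is connected and has two cycles, so the light class has $\chi=-1$. If a tip $v$ is active, the subgraph defining $\chi$ lies in the copy of one lollipop, so $\chi\ge0$. Hence $p_v=O(\epsilon)$. ∎

### C. General case

**Theorem 2.** *Consider the size $k_{max}$ clique approximation on a graph $G$.*

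*(a) Suppose $G$ is admissible with $r$ rings and has no clique with more than $k_{max}$ nodes. Then the guarantee is at least $2^{-r}$, and it is at most $1/2$ if $r\ge1$. For $k_{max}\ge3$ and every $r$, some such graph has guarantee exactly $2^{-r}$.*

*(b) In all other cases, for every $\rho\in[15/16,1)$ there is a target in $\rho\Gamma(G)$ with $\min_ip_i/\phi_i=O(1-\rho)$. In particular, the guarantee is zero.*

*Proof.* If no clique has more than $k_{max}$ nodes, then (1) coincides with the size $n$ approximation. The lower bound in (a) is then Proposition 1.

If $r\ge1$, restrict to an even hole with targets alternating between $1-a-\sigma$ and $a$. As $\sigma\to0$ we have $\tau\to1$, and by Lemma 2 every throughput tends to $1/2$. Letting $a\to0$ gives the upper bound $1/2$.

For sharpness, take $r$ disjoint four-cycles with a common hub $u$, and give the cycle nodes the target $(1-\phi_u)/2-\sigma$. By (3) and Lemma 2,
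$$\frac{p_u}{\phi_u}=\frac1{\phi_u+(1-\phi_u)(1+\tau)^r}.$$
This tends to $2^{-r}$ when first $\sigma\to0$ and then $\phi_u\to0$.

For (b), put $\epsilon=2(1-\rho)$. Suppose first that $G$ has a clique with $k_{max}+1$ nodes, and restrict to it. Give one node $v$ the target $\epsilon$ and the others $(1-2\epsilon)/k_{max}$. The only small $s_K$ that occurs in (1) belongs to the clique of the other nodes, whose counting number is $1$. So $\hat\nu_v\asymp\epsilon$, the other rates are $\asymp1/\epsilon$, and $p_v=O(\epsilon\phi_v)$.

Otherwise $G$ contains an obstruction by Theorem 1, and Lemma 5 applies. In both cases, we give the remaining nodes of $G$ sufficiently small targets. ∎

## VI. General one-hop rules

### A. The class of graphs

Some accuracy requirement is needed for a lower bound. The crude rule $\nu_i=\phi_i$ gives a node of degree $d$ at least $2^{-d-1}\phi_i$, but it is not exact even for an isolated link. The next lemma shows that accuracy on chordal graphs ties a rule to (1).

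**Lemma 6.** *Let a one-hop rule have relative error at most $\delta$ on the chordal induced subgraphs of $F$, and guarantee at least $\eta>0$ on all induced subgraphs of $F$. Let $\phi\in\Gamma(F)$ satisfy $s_K\ge2\delta$ for all cliques $K$, and write the rates of the rule as $\nu_i=y_i\hat\nu_i$. There is a constant $M$, depending only on $F$, such that the following hold.*

*(a) If $F_i$ is chordal, then $1/M\le y_i\le M$. If also $\delta=0$, then $y_i=1$.*

*(b) If the neighbors of $i$ induce a bipartite graph with exactly one cycle, then for each neighbor $j$,*
$$\frac{\eta(1-\phi_i)}M\le y_i\le\frac M{\eta\,\phi_i\phi_j}.$$

*Proof.* Run the rule on the network $F_i$, and let $p$ be the resulting throughput vector. Node $i$ has the same information there as in $F$, so $\nu_i$ and $\hat\nu_i$ are unchanged.

(a) Formula (1) is exact on $F_i$, and the rates that achieve $p$ are unique. So $\nu_i$ is (1) evaluated at $p$. Replacing $\phi$ by $p$ changes $\phi_i$ and each $s_K$ by a factor in $[1/2,3/2]$, and changes nothing if $\delta=0$.

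(b) In $F_i$, every node other than $i$ has a chordal neighborhood, so (a), applied to $F_i$, controls its rate. The graph $F_i$ is an even hole with hub $i$, with chordal graphs glued on along cliques. By Lemmas 1 and 2, the state $\{i\}$ has weight $\phi_i$, and the other states have total weight between $1-\phi_i$ and $2$.

The rule multiplies the first weight by $y_i$ and the others by factors $\asymp1$. Hence
$$\eta\phi_i\le p_i\le \frac{My_i\phi_i}{1-\phi_i},\qquad \eta\phi_j\le p_j\le \frac M{y_i\phi_i}.\qquad∎$$

**Theorem 3.** *Let $G$ be inadmissible. A one-hop rule with relative error at most $\delta$ on the chordal induced subgraphs of $G$ has guarantee $O(\delta^{2/5})$ on some induced subgraph of $G$. The bound is $O(\delta)$ if $G$ contains an obstruction of type 1, 2 or 3.*

*Proof.* Let $\eta\le1$ be the smallest guarantee on an induced subgraph of $G$. We may assume $\eta>0$ and $\delta\le1/16$. Take a minimal obstruction $F$ in $G$, of type 1, 2 or 3 if there is one. Use the targets (7) with any $\epsilon\in(0,1/8]$ such that $\epsilon\ge2\delta$.

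The rule multiplies the weight of a state $I$ by $\prod_{i\in I}y_i$. We repeat the comparisons of Lemma 5 with these factors. In types 4 and 5, every hub satisfies the hypothesis of Lemma 6(b) and has a heavy neighbor. Thus heavy hubs have $y_i=O(1/\eta)$, and light hubs have $1/y_i=O(1/\eta)$. All nodes that are not hubs have $y_i\asymp1$.

In types 1, 2 and 3 there are no hubs, so $\eta=O(\epsilon)$.

In type 4 with $H$ a path, the hubs are the two middle nodes of $H$. In type 5 they are the two tips. In both cases they are heavy and adjacent, so a state contains at most one of them, and the light class contains none. Hence $\eta=O(\epsilon/\eta)$.

In type 4 with $H$ a cycle, all six nodes are hubs. A state inside $H$ gains a factor $O(\eta^{-2})$, and the light state loses at most a factor $O(\eta^{-2})$. Hence $\eta=O(\epsilon^2/\eta^4)$.

In every case $\eta=O(\epsilon^{2/5})$. Now let $\epsilon$ decrease to $2\delta$. ∎

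**Corollary 1.** *Let a class of graphs be closed under taking induced subgraphs. Some chordal-exact one-hop rule has a positive guarantee on each of its members if and only if all its members are admissible. In that case the size $n$ clique approximation is such a rule.*

*Proof.* Combine Theorem 2 with Theorem 3 for $\delta=0$. ∎

A larger fixed radius does not remove the problem. In an odd hole or a cap whose hole has length at least $2h+2$, every ball of radius $h$ is chordal. For these graphs the proof of the $O(\delta)$ bound applies unchanged to rules that see the subgraph induced by this ball.

### B. The guaranteed fraction

Let $\gamma_r$ be the supremum of the numbers $\eta$ such that some chordal-exact one-hop rule has guarantee at least $\eta$ on all admissible graphs with at most $r$ rings.

**Theorem 4.** *We have $\gamma_1=1/2$, and for every $r\ge1$,*
$$(\sqrt2-1)\,2^{-r/2}\ \le\ \gamma_r\ \le\ 2\cdot2^{-r/2}.$$
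*The corrected rule (6) achieves the lower bounds for all $r$ simultaneously.*

*Proof.* The lower bounds follow from Proposition 1, where $x_1=2$ and $x_r\le(1+\sqrt2)2^{r/2}$.

On a four-cycle all neighborhoods are chordal, so every chordal-exact rule agrees with (1). Thus $\gamma_1\le1/2$ by Theorem 2. The general upper bound is proved in Appendix C. ∎

The square root comes from two conflicting requirements. A saturated ring doubles the weight of the states in which its hub is inactive. When rings lie side by side, each hub should compensate by doubling its rate. When the territories are nested, these doublings together starve the innermost ring. A hub cannot tell the two arrangements apart from one-hop information.

## VII. Examples

Our first example uses the equal targets of the experiments in [1]. Place ten links at each corner of a unit square, and one link $v$ at the apex of an equilateral triangle built outward on one side. Take an interference range slightly larger than one. The conflict graph has 41 nodes and its largest clique has 21. Give each link the target $\rho/21$.

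By Lemma 2, the square alone has total weight $1+\tau$. If $S$ is the clique formed by two adjacent corners, then the states with $S$ idle have weight $(1-\tau)s_S$. So (3) gives
$$\frac{p_v}{\phi_v}=\frac{1-\tau}{1+\tau},\qquad\tau=\Big(\frac{10\rho}{21-10\rho}\Big)^4.$$
At the three loads used in [1], the values are as follows.

| $\rho$ | 0.55 | 0.70 | 0.85 |
|---|---|---|---|
| $p_v/\phi_v$ | 0.969 | 0.882 | 0.648 |

All neighborhoods in this network are chordal, so every chordal-exact one-hop rule gives the same values.

Our second example concerns the local chordal subgraph (LCS) approximation of [2], in which node $i$ applies the chordal formula to a maximal chordal subgraph of $G_i$. Take a four-cycle with one hub, and give every link the target $(1-\epsilon)/3$.

The cycle nodes have rates $\asymp\epsilon^{-2}$, so two opposite nodes have a rate product $\asymp\epsilon^{-4}$. A chordal subgraph must omit an edge of the cycle, and so it has at most three triangles. The hub therefore has rate $O(\epsilon^{-3})$ and throughput $O(\epsilon)$. On this graph LCS has guarantee zero, while the size $n$ clique approximation has guarantee $1/2$. This is a worst-case counterpart of the comparison made by simulation in [1].

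## VIII. Conclusions

We determined the conflict graphs on which the clique approximation gives every link a fixed fraction of any achievable target. For $k_{max}=n$ these are the admissible graphs, and no chordal-exact one-hop rule has this property on a larger class closed under induced subgraphs. Within the class, the worst-case fraction $2^{-r}$ can be raised to $\Theta(2^{-r/2})$, which is optimal for such rules.

These results concern the worst link and the worst target. They do not bound the mean error on random geometric graphs that is measured in [1]. We have not determined the exact value of $\gamma_r$ for $r\ge2$, nor whether the exponent $2/5$ in Theorem 3 is sharp.

## References

[1] B. Van Houdt. Free energy approximations for CSMA networks. arXiv:1703.10500, 2017.

[2] B. Van Houdt. Explicit back-off rates for achieving target throughputs in CSMA/CA networks. *IEEE/ACM Trans. Netw.*, 2017. arXiv:1602.08290.

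[3] P. S. Swamy, V. P. K. Bellam, R. K. Ganti and K. Jagannathan. Efficient CSMA using regional free energy approximations. arXiv:1702.06772, 2017.

[4] S.-Y. Yun, J. Shin and Y. Yi. CSMA using the Bethe approximation: scheduling and utility maximization. *IEEE Trans. Inf. Theory*, 2015.

[5] R. Boorstyn, A. Kershenbaum, B. Maglaris and V. Sahin. Throughput analysis in multihop CSMA packet radio networks. *IEEE Trans. Commun.*, 1987.

[6] L. Jiang and J. Walrand. A distributed CSMA algorithm for throughput and utility maximization in wireless networks. *IEEE/ACM Trans. Netw.*, 2010.

[7] P. M. van de Ven, A. J. E. M. Janssen, J. S. H. van Leeuwaarden and S. C. Borst. Achieving target throughputs in random-access networks. *Perform. Eval.*, 2011.

[8] Y. Weiss. Correctness of local probability propagation in graphical models with loops. *Neural Comput.*, 2000.

[9] Y. Watanabe and K. Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. *NIPS*, 2009.

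[10] U. Heinemann and A. Globerson. What cannot be learned with Bethe approximations. *UAI*, 2011.

[11] D. Dong and V. Jain. Optimal girth-dependent bounds for the Bethe approximation of the permanent. arXiv:2609.02017, 2026.

[12] I. Narang and W. Perkins. Structural corrections to the Bethe approximation of the permanent. arXiv:2608.31061, 2026.

[13] M. Burlet and J. Fonlupt. Polynomial algorithm to recognize a Meyniel graph. *Ann. Discrete Math.*, 1984.

[14] M. Conforti, G. Cornuéjols, A. Kapoor and K. Vušković. Even and odd holes in cap-free graphs. *J. Graph Theory*, 1999.

[15] V. Boncompagni, I. Penev and K. Vušković. Clique-cutsets beyond chordal graphs. *J. Graph Theory*, 2019.

[16] G. A. Dirac. On rigid circuit graphs. *Abh. Math. Sem. Univ. Hamburg*, 1961.

## Appendix A: Proof of Lemma 3

A triangle-free graph without odd holes is bipartite. Excluding types 1 and 3 therefore gives the following property.

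(∗) Every connected triangle-free induced subgraph of $G$ has at most one cycle.

We first show that a node $x\notin C$ with at least two neighbors on $C$ is a hub or lies in a bag. By (∗), two of its neighbors are consecutive. If $x$ is not a hub, number $C$ so that $x$ is adjacent to $c_m$ and $c_1$ but not to $c_2$. Let $l\ge3$ be the smallest index such that $x$ is adjacent to $c_l$.

If $l=m$, then $C$ and $x$ form a cap. If $l\le m-2$, then $c_m$ forms a cap with the hole $xc_1\cdots c_l$. So $l=m-1$ and $x\in B_m$. It follows that a node outside a hole has on it no neighbor, one neighbor, three consecutive neighbors, or all nodes as neighbors.

(a) Let $x\in B_j\setminus C$, and let $C_x$ be the hole obtained by replacing $c_j$ by $x$. Let $y\ne x$ be a node of $(B\cup U)\setminus C$. There are three ways in which the pair $x,y$ could violate (a).

- Suppose $y\in B_{j-1}\cup B_j\cup B_{j+1}$ is not adjacent to $x$. Then $y$ has exactly two neighbors on $C_x$, which is impossible.
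- Suppose $y$ lies in another bag and is adjacent to $x$. Then $y$ has exactly four neighbors on $C_x$, so $m=4$. The induced path $c_j\,x\,y\,c_{j+2}$ and the nodes $c_{j\pm1}$ form an obstruction of type 4.
- Suppose $y\in U$ is not adjacent to $x$. Then $y$ has $m-1$ neighbors on $C_x$, so $m=4$. The induced path $x\,c_j\,y\,c_{j+2}$ and the nodes $c_{j\pm1}$ form an obstruction of type 4.

Two nonadjacent hubs would form an obstruction of type 4 with $C$ if $m=4$. If $m\ge6$, they would form one of type 3 with $c_1,c_3,c_5$. Thus $G[B\cup U]$ has the stated form.

Choosing one node from each bag now gives a hole parallel to $C$, whose bags and hubs contain those of $C$. Exchanging the roles of the two holes gives equality.

(b) Suppose $D$ has neighbors in two different bags. By (a), we may assume that both lie on $C$. Take a shortest path with distinct ends on $C$ and a nonempty interior $d_1\cdots d_l$ in $D$.

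Each node of $D$ has at most one neighbor on $C$, so $l\ge2$. By minimality, $d_1\cdots d_l$ is an induced path and $d_2,\dots,d_{l-1}$ have no neighbors on $C$. This path and $C$ induce a graph that violates (∗). ∎

## Appendix B: Proof of Theorem 1

Deleting nodes can only shrink territories, so induced subgraphs of admissible graphs are admissible. For one direction it therefore suffices to check that no obstruction is admissible. This is immediate for types 1 and 2.

In type 3, some component has more edges than nodes. It contains two holes, because its cycle space has dimension at least two and is spanned by induced cycles. There are no triangles, so the two holes are not parallel and have no hubs. Both territories are the whole component.

In type 4, let $v_1v_2v_3v_4$ be a path in $H$ and let $z,z'$ be the other two nodes. The holes $zv_1z'v_3$ and $zv_2z'v_4$ share a node, so each meets the territory of the other. They are not parallel, since $v_2$ is a hub of the first.

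In type 5, the only hub of the hole of either lollipop is the tip of the other, and deleting this tip leaves the graph connected. The two holes are not parallel, since a node other than a tip has only one neighbor in the other lollipop.

For the converse, let $G$ have no induced obstruction. Suppose that $C_1$ and $C_2$ are non-parallel holes, each meeting the territory of the other. Let $B^j$ be the union of the bags of $C_j$, let $U_j$ be its set of hubs, and put $A_j=B^j\cup U_j$.

*Step 1: the position of the two holes.* A hole inside $A_1$ contains no hub of $C_1$ and at most one node of each bag, so it is parallel to $C_1$. Hence $C_2$ meets a component $D_1$ of $G-A_1$. By Lemma 3, $N(D_1)$ is a clique inside $U_1\cup X_1$ for some bag $X_1$ of $C_1$. Deleting a clique from $G[A_2]$ leaves a connected graph, so
$$A_2\subseteq D_1\cup U_1\cup X_1.$$
Therefore $R_1=B^1\setminus X_1$ is disjoint from $A_2$ and has no neighbor in $D_1$. Define $D_2$, $X_2$ and $R_2$ symmetrically. Then $R_2\subseteq D_1$ and $R_1\subseteq D_2$.

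We use the following consequence and its symmetric version.

(†) If a path $P$ from $x\in B^1$ to a node of $A_2$ has no node other than $x$ in $A_1$, then $x\in X_1$ and $P-x\subseteq D_1$.

Indeed, if $P$ is a single node, then $x\in A_2$ and so $x\notin R_1$. Otherwise its last node lies in $A_2\setminus A_1\subseteq D_1$. Then $P-x\subseteq D_1$ and $x\in N(D_1)$.

*Step 2: no path joins $B^1$ to $B^2$ in $G-(U_1\cup U_2)$.* Suppose $P$ is a shortest such path, with ends $x_1$ and $x_2$, possibly equal. By (†), $x_j\in X_j$. Replace $C_j$ by a parallel hole through $x_j$.

Then $C_1-x_1\subseteq R_1$, while $P-x_1$ and $C_2-x_2$ lie in $D_1$. The symmetric statement also holds. So $C_1\cup P\cup C_2$ induces two holes joined by a path, or sharing one node, with no further edges. This contradicts (∗).

*Step 3: an obstruction of type 5.* As $C_2$ meets the territory of $C_1$, some path joins $B^1$ to $B^2$ in $G-U_1$. By Step 2 it meets $U_2$.

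Let $P_1$ be a shortest path in $G-U_1$ from $B^1$ to $U_2$, with ends $x_1$ and $h_2$. Similarly, let $P_2$ be a shortest path in $G-U_2$ from $B^2$ to $U_1$, with ends $x_2$ and $h_1$. Replace $C_j$ by a parallel hole through $x_j$. By (†), $Q_1=C_1\cup P_1$ and $Q_2=C_2\cup P_2$ are induced lollipops, with distinct tips $h_2$ and $h_1$.

The sets $Q_1-h_2$ and $Q_2-h_1$ are connected, avoid $U_1\cup U_2$, and meet $B^1$ and $B^2$ respectively. By Step 2 they are disjoint and no edge joins them.

It remains to show that $h_1$ is adjacent to all of $P_1$. Start at a neighbor of $x_1$ on $C_1$ and follow $P_1$ to $h_2$. Continue along a shortest path from $h_2$ to $h_1$ through $Q_2$, and stop just before $h_1$. The result is an induced path whose first two nodes and last node are adjacent to $h_1$.

Suppose this path contains a non-neighbor of $h_1$. The first maximal run of non-neighbors, the two nodes next to it, and $h_1$ form a hole. The node preceding this hole on the path forms a cap with it, a contradiction.

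Thus $h_1$ is adjacent to all of $Q_1$, and by symmetry $h_2$ is adjacent to all of $Q_2$. So $Q_1\cup Q_2$ induces an obstruction of type 5, a contradiction. ∎

## Appendix C: Proof of the upper bound in Theorem 4

Let a chordal-exact one-hop rule have guarantee at least $\eta>0$ on all admissible graphs with at most $r$ rings.

*Two networks.* For $j=1,\dots,r$, gadget $j$ consists of a four-cycle $a_jd_ja'_jd'_j$, a hub $h_j$ of this cycle, and a node $g_j$ adjacent to $h_j$. We connect the gadgets in two ways.

- The *chain* has, for each $j<r$, an extra node $e_j$ adjacent to $a_j$ and $g_{j+1}$.
- The *star* has one extra node $e$ adjacent to $g_1,\dots,g_r$.

In both graphs the only holes are the $r$ four-cycles, there is no cap, and deleting $h_j$ separates cycle $j$ from the earlier cycles. So both graphs, and all their induced subgraphs, are admissible with at most $r$ rings.

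*The targets.* For $0\le l\le r+1$, let the state $I_l$ contain
$$\{g_j,a_j,a'_j\}\ \text{ for } j<l,\qquad \{g_j,d_j,d'_j\}\ \text{ for } j=l,\qquad \{h_j\}\ \text{ for } j>l.$$
In the chain, $I_l$ also contains the nodes $e_j$ with $j\ge l$. In the star, $I_0$ also contains $e$.

Fix $0<\beta<1/(2r)$. Let $\phi^*$ be obtained by using $I_0$ for time $1/2$, each of $I_1,\dots,I_r$ for time $\beta$, and $I_{r+1}$ for time $1/2-r\beta$. Every maximal clique $K$ of the chain then has $\phi^*(K)=1$. We use the achievable target $(1-\sigma)\phi^*$ and let $\sigma\to0$.

*The rates.* By Lemma 6(a), all nodes other than the hubs use the rates (1). Hub $h_j$ has the same information in both networks, so it multiplies its rate (1) by the same factor $y_j$ in both.

By Lemma 6(b), these factors stay bounded away from zero and infinity as $\sigma\to0$. Pass to a sequence along which they converge, and let $Y$ be the product of their limits.

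*The weights.* Root the chain at $g_1$ and the star at $e$. Each root has $\phi^*$-value $1/2$. By (3), the weight of a state is the factor $b_{\{\text{root}\}}$ times one factor for each block. The factor of a block is its weight divided by $b_{\{v\}}$, where $v$ is its node nearest to the root. These factors have the following limits.

- For an edge of $\phi^*$-value one, the limit is $1$ if one end is active and $0$ otherwise.
- For a four-cycle with its hub, the limit is $1$ if the hub or two opposite cycle nodes are active, and $0$ otherwise. This follows from Lemma 2 and (5).
- For an edge $eg_j$, the limit is $1$ if $e$ is active, and $2\phi^*_{g_j}\ge1-2r\beta$ if $g_j$ is active.

In the chain, the states $I_0,\dots,I_{r+1}$ thus have limiting weight $1/2$, and all other states have limiting weight $0$. Of these states, only $I_{r+1}$ contains $a_r$. The rule leaves its weight unchanged and multiplies the weight of $I_0$ by $Y$. Hence
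$$\eta\,\big(\tfrac12-r\beta\big)\le\lim p_{a_r}\le\frac1Y.$$

In the star, the only state that contains $e$ and has positive limiting weight is $I_0$. Under the rule its weight is $Y/2$. There are $2^r$ states in which every $g_j$ and two opposite nodes of every cycle are active. They contain no hub, and each has limiting weight at least $(1-2r\beta)^r/2$. Hence
$$\frac\eta2\le\lim p_e\le\frac{Y}{2^r(1-2r\beta)^r}.$$

Multiplying the two inequalities eliminates $Y$ and gives
$$\eta^2\le4\cdot2^{-r}(1-2r\beta)^{-r-1}.$$
Letting $\beta\to0$ yields $\eta\le2\cdot2^{-r/2}$. ∎
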